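# Simulating Random Walks on the Restricted Layer of Multi-layer Networks: An Optimal Stitching Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a restricted two-layer network, a crawler may walk on the upper layer but sees the lower layer only within $h$ hops of the nodes it visits. Existing algorithms accept that the lower layer cannot be walked and estimate a few patterns that remain visible. We show that the forbidden walk itself can be simulated, and we determine the exact exponent of the cost. Suppose the lower layer has $n$ nodes, average degree $d\ge1$ and arbitrary maximum degree. Generating a stationary random walk of $\ell+1$ steps, up to a small constant error, takes $\Theta((n/d)^\alpha)$ uniform node samples in the worst case. With $k=\max\{2,\lceil \ell/(2h-1)\rceil\}$, the exponent is $\alpha=1-1/k$, except that it rises to $k^2/(k^2+k+1)$ when $h\ge2$ and $\ell=k(2h-1)$. The exceptional exponents $4/7, 9/13,\dots$ are caused by nodes of intermediate degree. An upper layer with relaxation time $\tau$ multiplies the cost by $O(\tau\log n)$. For $\tau\le d$, no adaptive crawler improves on this by more than the logarithmic factor.

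## I. Introduction

People take part in several networks at once, and these networks are not equally open to measurement. A public social network may let a crawler follow links indefinitely. A privacy-sensitive network over the same users may disclose a person's friends and nothing further. Jiao, Xue, Chen and Xu [1] modelled this situation with two layers: a *blue* layer that supports random walks, and a *red* layer that can only be inspected near nodes reached in the blue layer. They designed Markov chains that step one or two hops into the red layer and then return. These chains estimate the relative frequencies of fourteen of the sixteen two-layer 3-node graphlets.

Their benchmark was the unrestricted random walk, and they showed experimentally that their chains are comparably accurate on those graphlets. Behind this comparison lies a broader question. *How much of the power of an unrestricted random walk survives the restriction, and at what price?* Our purpose is to answer it for every hop limit and every fixed walk length. We produce the forbidden walk itself, so every bounded statistic of that walk becomes available at once.

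**Challenges.** The first challenge is that a walk soon leaves the region disclosed by one visit. It must be assembled from fragments seen at unrelated visits, and the assembled walk must have the correct law.

The second challenge is degree heterogeneity. A red walk may spend half of its time on a few hubs that the blue crawler never reaches. Very large hubs are at least easy to detect, because many users name them. The hardest nodes turn out to be those in between, which carry much of the walk but are too small to be detected in this way.

### A. Related work

**Restricted Crawling.** Random walk estimators of graphlet statistics, such as [2], assume that every observed edge can be followed. Nakajima and Shudo [3] correct such walks for private nodes. Korolova *et al.* [4] describe an interface by its *lookahead*, which corresponds to our hop limit, and study how many accounts are needed to recover a large part of the network. The role of the mixing time in the cost of crawling is studied in [5], [6].

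**Inference from Sampled Neighborhoods.** Sampling an almost uniform edge, that is, a stationary walk of one step, takes $\Theta(\sqrt{n/d})$ queries [7], [8], [9]. Klusowski and Wu [10] count motifs from sampled friend lists, with bounds that grow polynomially in the maximum degree. For bounded-degree digraphs in which only out-edges are visible, Czumaj, Peng and Sohler [11] simulate constant-query testers at sublinear cost. In that model Peng and Wang [12] prove $\Omega(n^{1-1/k})$ lower bounds by moment matching [13]. These results do not give a sublinear simulation of longer walks when degrees are unbounded.

**Random Walk Simulation.** Kallaugher, Kapralov and Price [14] generate short walks in small space from a randomly ordered edge stream, but they read every edge. Stitching short walks into long ones is also a standard device in distributed computing [15].

We borrow several tools. Reaching hubs through sampled neighbors comes from [7], [8], and selecting neighbors by a common random filter comes from [9]. We use Horvitz–Thompson weights [16] and, like [14], a final rejection step. Our variance calculation resembles the second moment proof of the spread lemma [17].

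### B. Our Contributions

**Simulation on Every Network.** We design a crawler that generates a red walk of any fixed length from a sublinear number of node samples. It needs no assumption on the maximum degree, connectivity or mixing of the red layer. To our knowledge, this is new even for one-hop access.

**Exact Sampling Budget.** We prove a lower bound with the same exponent for every hop limit and walk length. It holds for all adaptive crawlers and accounts for the relaxation time of the blue layer. Once the walk is too long to be seen from one visit, the bound holds even for estimating a single return probability.

**Exceptional Exponents.** If $k$ visits are needed to see a walk, the birthday paradox suggests the exponent $1-1/k$. We identify exactly when this prediction fails. For example, a seven-step walk under two-hop access costs $(n/d)^{4/7}$ samples, although two visits suffice to see it.

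Section II formulates the problem, Section III presents the algorithm, and Section IV gives the lower bound. Section V concludes. All proofs are in the Appendix.

## II. Problem Formulation

### A. Network Model

The blue layer $\mathcal G_B$ and the red layer $\mathcal G_R$ are simple undirected graphs on a common set $\mathcal V$ of $n$ users, and $\mathcal G_B$ is connected. Thus every user has a blue account. A user without a red account is isolated in $\mathcal G_R$.

Let $b_v$ and $r_v$ be the blue and red degrees of $v$, and put
$$M=\sum_v r_v,\qquad d=\frac Mn,\qquad N=\frac nd,\qquad \rho_v=\frac{r_v}{d},\qquad \pi(v)=\frac{r_v}{M}.$$
We assume that $d\ge1$ and that $n$ and $M$ are known.

### B. Restricted Access

A crawler starts from a seed. It may **visit** the seed or any node that has appeared in a blue neighbor list. A visit to $v$ returns:

- the blue neighbor list of $v$;
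- the red neighbor lists of all nodes within red distance $h-1$ of $v$.

Appearing in a red list does not make a node available for a visit. The algorithms RWNbN and RWEbE of [1] correspond to $h=1$, while RWOMRN and RWMix correspond to $h=2$.

**Uniform Node Sampling.** The lazy Metropolis walk crosses a blue edge $uv$ with probability $1/(2\max\{b_u,b_v\})$, and each step needs at most one visit. Its stationary law is uniform. Let $\tau$ be a known upper bound on its relaxation time, which is the inverse of its spectral gap. Then $O(\tau\log n)$ visits produce a node whose law is within total variation distance $n^{-3}$ of uniform.

### C. Red-layer Random Walks

A stationary red walk $x=(x_0,\dots,x_{\ell+1})$ has the law
$$P(x)=\frac1M\prod_{i=1}^{\ell}\frac1{r_{x_i}}. \tag{1}$$
We call the positions $1,\dots,\ell$ **inner**. The task is to output a walk whose law is within total variation distance $\epsilon$ of $P$. The parameters $h,\ell\ge1$ and $\epsilon>0$ are fixed, and constants hidden in $O(\cdot)$, $\Theta(\cdot)$ and $\lesssim$ depend only on them.

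A visit to a node of a walk reveals the lists of up to $w=2h-1$ consecutive nodes centered at it. Put $k=\max\{2,\lceil \ell/w\rceil\}$. We call $(h,\ell)$ **exceptional** if $h\ge2$ and $\ell=kw$, and define
$$\alpha=\begin{cases}\dfrac{k^2}{k^2+k+1}&\text{if $(h,\ell)$ is exceptional},\\[2mm] 1-\dfrac1k&\text{otherwise.}\end{cases}\tag{2}$$

Let $U=N^{1-\alpha}$. In the non-exceptional case $U^k=N$. In the exceptional case we put $D=N^{1/(k^2+k+1)}$, so that
$$U=D^{k+1},\qquad \frac{U^k}{N}=\frac1D,\qquad \frac{U^{k+1}}{N}=D^k. \tag{3}$$

## III. Design of Sampling Algorithms

The algorithm assigns to every possible walk a few positions whose nodes must be visited. It collects the walks for which this happens, reweights them and outputs one.

A prefix of a stationary walk is stationary, so we may lengthen the walk as long as $\alpha$ does not change. It therefore suffices to treat three cases, each with $k\ge 2$:

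- $h=1$ and $\ell=k$;
- $h\ge2$ and $\ell=kw-1$;
- $h\ge2$ and $\ell=kw$.

Let $p=1/(2dU)$. A **$p$-sample** contains each node independently with probability $p$. It is obtained from a Poisson number of uniform nodes, with mean $-n\ln(1-p)\le N^\alpha$. We also fix a small constant $\eta>0$, depending on $\ell$ and $\epsilon$, and put $\lambda=\eta^3$.

### A. Visit Plans

**Marked Nodes.** We first visit a $p$-sample, called the *pool*. A node is **marked** if it has a red neighbor in the pool. The crawler then knows which nodes are marked. If $h\ge2$, it also has access to all red lists within distance $h-2$ of a marked node.

Marking is a rough test for large degree. Call $v$ **typical** if $\rho_v\ge\lambda$ and, in addition, $pr_v\ge\lambda$ when $v$ is marked and $pr_v\le1/\lambda$ when $v$ is unmarked. Since $pr_v=\rho_v/(2U)$, typical nodes satisfy
$$\rho_v\gtrsim1,\qquad \rho_v\gtrsim U\ \text{ if marked},\qquad \rho_v\lesssim U\ \text{ if unmarked}. \tag{4}$$
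Typicality is used only in the analysis.

**Plans.** A **plan** for a walk $x$ consists of a tree of positions and a set $S$ of positions, called **anchors**. The tree is the path $0,1,\dots,\ell+1$, possibly with one extra leaf $*$ attached to an inner position $a$.

A **configuration** $z$ of $x$ places $z_i=x_i$ on the path. If there is an extra leaf, it also places an unmarked red neighbor $z_*$ of $x_a$ there. We write $\rho_i$ for $\rho_{z_i}$ and call an inner position marked if its node is marked.

For $h\ge2$, an inner position is **covered** if it lies within distance $h-1$ of an anchor or within distance $h-2$ of a marked inner position. A plan is **valid** if the following holds.

- For $h\ge2$: every inner position is covered.
- For $h=1$: every unmarked inner position is an anchor, and every edge of the path has an anchor as an endpoint.

**Load.** A plan is poor if too much probability depends on sampling a few particular nodes. To measure this, root the tree at a position $o$ and write $i'$ for the parent of $i\ne o$. The **load** of a set $T\subseteq S$ is
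$$L_o(T)=\prod_{i\in T}f_i,\qquad f_o=\frac{\rho_oU}{N},\qquad f_i=\frac{U}{\rho_{i'}}\quad(i\ne o). \tag{5}$$
The root need not belong to $T$. The following lemma is the combinatorial core of the algorithm.

**Lemma 1.** *There is a rule that assigns a valid plan to every walk. It uses only the marks of the inner nodes and, if $h\ge2$, their degrees. It has two properties.*

1. *An extra leaf occurs only at $a=h-1$ with $x_{a+1}$ unmarked, or at $a=\ell-h+2$ with $x_{a-1}$ unmarked.*
2. *Suppose the inner nodes, and $z_*$ if present, are typical. Then every $T\subseteq S$ has a root $o$, either inner or equal to $*$, with $L_o(T)\lesssim1$.*

The rule is constructed in Appendix A.

**Example.** Let $h=2$ and $\ell=6$, and suppose no node of the walk is marked. The only valid plan with two anchors is $\{2,5\}$. Suppose that $\rho_2=\rho_5=y$ and that all other $\rho_i$ equal $1$. This pair has load $yU^2/N$. The three anchors $\{1,3,6\}$ have load $U^3/(y^2N)$. For one of these loads to be bounded at every $y$, we need $U\lesssim N^{3/7}$. This is where the exponent $4/7$ comes from.

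### B. Unbiased Weights

A *trial* draws and visits an independent $p$-sample $A_i$ for each position $i\in\{0,\dots,\ell+1,*\}$. For each inner position it also uses private coins to define a set $F_i$, which contains each node independently with probability $1/d$. These filters limit the number of lists that must be read.

A configuration $z$ with anchor set $S$ is **caught** if $z_i\in A_i$ for all $i\in S$ and $z_i\in F_i$ for all inner $i\notin S$. This has probability
$$q(z)=p^{|S|}\,d^{-|\{1,\dots,\ell\}\setminus S|}.$$

Let $u(v)$ be the number of unmarked red neighbors of $v$. Put $\mu(z)=P(x)$ if the plan has no extra leaf, and $\mu(z)=P(x)/u(x_a)$ otherwise. Lemma 1(1) ensures that $u(x_a)\ge1$. The weight of a walk is
$$W(x)=\sum_{z\text{ a configuration of }x}\frac{\mu(z)}{q(z)}\,\mathbb I\{z\text{ is caught}\}, \tag{6}$$
and $|W|=\sum_xW(x)$.

**Two or More Hops.** By validity, the crawler has access to all inner lists of a caught configuration. It can therefore find the configuration, determine its plan and compute its weight. Given the pool, $\mathbb E W(x)=P(x)$.

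**One Hop.** All edges of a caught walk are visible, but the degree of a marked node may be unknown. For each inner position $i$, the trial therefore visits a separate sequence of $t=\lceil np/\lambda^2\rceil$ uniform nodes. Let $n\xi_i(v)$ be the index of the first red neighbor of $v$ in this sequence, or $t$ if there is none. For marked $x_i$, we replace the factor $1/r_{x_i}$ in (6) by $\xi_i(x_i)$. The moments of the geometric distribution give
$$\mathbb E\,\xi_i(v)=\frac{1-(1-r_v/n)^t}{r_v},\qquad \mathbb E\,\xi_i(v)^2\le\frac2{r_v^2}. \tag{7}$$

> **Algorithm 1: Random Walk by Stitching (RWStitch)**
>
> **Require:** $n,M,\tau,h,\ell$, and the constants $B,\gamma$ fixed in Appendix B
>
> **Ensure:** a red walk, or failure
>
> 1. Visit the pool and mark its red neighbors.
> 2. **Repeat** at most $\lceil2B\ln(1/\gamma)\rceil$ times:
>    - Run an independent trial and compute the weights (6).
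>    - Select each walk $x$ with probability $W(x)/\max\{B,|W|\}$, and select nothing with the remaining probability.
>    - If a walk was selected, **return** it.
> 3. **Return** failure.

### C. Error Bound

**Theorem 1.** *On every two-layer network, RWStitch outputs a walk whose law is within total variation distance $\epsilon$ of $P$. It uses $O(N^\alpha)$ uniform node samples, and hence $O(\tau N^\alpha\log n)$ visits. Moreover:*

1. *If $h\le2$, it reads only $O(N^\alpha)$ red lists.*
2. *If $h\ge2$, it also returns the red lists of all inner nodes of the walk.*
3. *If all red degrees are known to be $O(d)$, then $\alpha$ can be replaced by $1-1/k$.*

The proof is in Appendix B.

Averaging $O(\epsilon^{-2})$ runs estimates the mean of any $[0,1]$-valued function of the walk to within $O(\epsilon)$. Examples are return probabilities and the probability of remaining in a given community. For $h\ge2$, the function may also depend on the red graphlet induced by the inner nodes.

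For $h=1$, a visit returns a node's full list in the union of the two layers. Theorem 1 therefore also applies to that union, given its number of edges. This simulates a walk that moves freely on both layers.

## IV. Minimum Sampling Budget

RWStitch uses the blue layer only to draw uniform nodes. A crawler might hope to do better by steering toward nodes it has seen in red lists, or by using the visits made while the blue walk mixes. We now show that, in the worst case, such strategies gain at most a logarithmic factor when $\tau\le d$.

### A. Lower Bound

**Theorem 2.** *Fix $h,\ell\ge1$. There are constants $c,\epsilon_0>0$ with the following property. Let $\tau_0$ and $\beta$ be positive integers with $\tau_0$ dividing $\beta$, and let $N_0$ be sufficiently large in terms of $h$ and $\ell$. Then there is a family of networks with common values of $n$ and $M$, with $d=\Theta(\beta)$ and $N=\Theta(N_0)$, and with bounded blue degrees and blue relaxation time $O(\tau_0)$, for which the following hold.*

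1. *No crawler making at most $c\tau_0N^\alpha$ visits samples $P$ within total variation distance $\epsilon_0$ on every member.*
2. *If $\ell>w$, there is a fixed partition of $\mathcal V$ into classes of size $\beta$ such that no such crawler estimates*
$$P(x_0\text{ and }x_{\ell+1}\text{ lie in the same class})$$
*within $\epsilon_0$, with probability $2/3$, on every member.*

*Both statements also hold for algorithms that visit at most $cN^\alpha$ independent uniform nodes.*

The proof is in Appendix C. For $\beta=1$, the quantity in part 2 is the ordinary return probability after $\ell+1$ steps.

### B. Benefit of More Red Hops

Theorems 1 and 2 show that (2) is the exact exponent. Table I lists its first values.

**Table I. The optimal exponent $\alpha$ for a walk of $\ell+1$ steps**

| $\ell$ | 1, 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $h=1$ | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 | 7/8 | 8/9 | 9/10 |
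| $h=2$ | 1/2 | 1/2 | 1/2 | 1/2 | **4/7** | 2/3 | 2/3 | **9/13** | 3/4 |
| $h=3$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | **4/7** |

We make three observations.

First, the extra red hop considered in [1] nearly triples the affordable walk length. A budget of order $N^{1-1/k}$ samples buys $k+1$ steps with one hop and $3k$ steps with two.

Second, the cost depends on $n/d$, so a denser red layer is less protected by the restriction.

Third, by Theorem 1(3), the exceptional exponents are due entirely to unequal degrees. The hard networks contain hubs of degree about $dD$, far below the degree $dU$ at which the pool detects them.

## V. Conclusion

We determined the exponent of the cost of simulating a random walk on a layer that does not permit one, for every hop limit and every fixed walk length. Sublinearly many node samples always suffice, and degree heterogeneity raises the exponent exactly in the exceptional cases.

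Our results concern the number of visits. We have not optimized the running time or the constants, which grow at least exponentially with $\ell$. Three questions remain open: removing the factor $\log n$, finding the optimal dependence on $\tau$ when $\tau>d$, and minimizing the number of individual red lists read when $h\ge3$.

## Appendix

### A: Visit Plans

We prove Lemma 1. Every construction below is valid for all walks, with ties broken in a fixed way. Typicality is needed only for the load bounds. By (4) and (5):

- a root with $\rho_o\lesssim U$, in particular an unmarked root, contributes $O(U^2/N)$;
- a position other than the root contributes $O(U)$;
- a position whose parent is marked contributes $O(1)$;
- the root and one of its neighbors together contribute exactly $U^2/N$.

Consequently,
$$L_o(T)\lesssim U^k/N\qquad\text{if } o\in T,\ \ \rho_o\lesssim U,\ \ |T|\le k-1. \tag{8}$$
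We always have $U^k\le N$. The empty set has load $1$, so we consider only nonempty $T$.

#### 1) One hop

Here $\ell=k$. Root the path at position $1$. Let $S$ consist of the unmarked inner positions and all positions with a marked parent. Each edge joins an inner parent to a child, and one of the two is an anchor. So the plan is valid.

Suppose $T$ contains no unmarked inner position. Then $1\notin T$, and every member of $T$ has a marked parent. Hence $L_1(T)\lesssim1$.

Now suppose $T$ contains an unmarked inner position. An end position in $S$ has a marked neighbor, so it contributes $O(1)$ under every inner root. If $T$ omits some inner position, root at an unmarked inner member of $T$. If $T$ contains all inner positions, root at $1$ and use its neighbor $2$. In both cases the load is $O((U^2/N)U^{k-2})=O(1)$.

#### 2) Covering an interval

From now on $h\ge2$. A *tiling* of an interval $I$ of inner positions is a sequence of centers $c_1<\dots<c_k$ in $I$, spaced $w$ apart, whose segments $[c_j-h+1,\,c_j+h-1]$ cover $I$.

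**Lemma 2.** *Suppose a tiling of $I$ has a marked center, or satisfies $\rho_{c_1}\le\rho_{c_2-1}$, or satisfies $\rho_{c_2}\le\rho_{c_1+1}$. Then there is an anchor set $S\subseteq I$ under which $I$ is covered, such that every nonempty $T\subseteq S$ has a root $o\in T$ with $L_o(T)\lesssim U^k/N$.*

*Proof.* **No marked center.** Let $S$ be the set of centers. Proper subsets are handled by (8). For $T=S$, if $\rho_{c_1}\le\rho_{c_2-1}$, then
$$L_{c_1}(S)\lesssim\frac{\rho_{c_1}U}{N}\cdot\frac{U}{\rho_{c_2-1}}\cdot U^{k-2}\le\frac{U^k}{N}.$$
If $\rho_{c_2}\le\rho_{c_1+1}$, the root $c_2$ gives the same bound.

For the remaining cases we use two observations. Orient $I$ away from a position $g$, and let $S_0$ be the set of unmarked positions of $I$ whose parent is marked.

*(a) If $S\supseteq S_0$ and $s\in I$ is marked, then all positions of $I$ up to distance $h$ beyond $s$ are covered.* Suppose "beyond" means to the right. If $s+1$ is unmarked, it is an anchor and covers up to $s+h$. Otherwise $s+1$ is covered because it is marked. In that case $s+2$ is either an anchor or marked, and either way it covers $s+2,\dots,s+h$. If $I$ ends before $s+1$ or $s+2$, nothing more needs covering.

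*(b) Re-rooting at a member of $T$ nearest to $g$ does not change the parent of any other member of $T$.* This holds because parents change only on the path between the two roots.

**All centers marked.** Take $g=c_1$ and $S=S_0$. Each center covers its segment except possibly the two extreme positions. Each extreme position lies at distance $h-1$ or $h$ beyond some center, so it is covered by (a).

Root $T$ at a member nearest to $g$. This root is unmarked, and by (b) all other members have marked parents. The load is $O(U^2/N)$, which is $O(U^k/N)$.

**Both kinds of center.** Choose two consecutive centers of different kinds. By reflection, we may assume that the unmarked one is $g$ and the marked one is $g-w$. Let $S$ consist of:

- the set $S_0$ and the position $g$;
- the position $g-1$, if it is unmarked;
- for each of the other $k-2$ centers, the center itself if it is unmarked, and otherwise its parent if that parent is unmarked.

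The segment of an unmarked center is covered by that center. For a marked center, (a) and the definition of covering leave only the extreme position nearer to $g$. For the center $g-w$, this position is $g-h$. It is covered by $g-1$, either as an anchor or through (a). For any other marked center, it lies at distance $h-2$ from the center's parent, which is an anchor or is marked. Hence $I$ is covered.

All anchors are unmarked. Root $T$ at a member nearest to $g$, preferring $g-1$ in a tie. If $T$ contains both $g$ and $g-1$, these two contribute $U^2/N$ together. Otherwise the root contributes $O(U^2/N)$, and no other member of $T$ equals $g$ or $g-1$. By (b), the remaining members that lie in $S_0$ contribute $O(1)$. At most $k-2$ members are left, and each contributes $O(U)$. ∎

**Lemma 3.** *The conclusion of Lemma 2 holds for every interval of $kw-1$ inner positions.*

*Proof.* Number the interval $1,\dots,kw-1$ and put $c_j=h+(j-1)w$. Both $(c_j)$ and $(c_j-1)$ are tilings. If $\rho_{c_1}\le\rho_{c_2-1}$, the first tiling satisfies the first inequality of Lemma 2. Otherwise the second tiling satisfies the second inequality. ∎

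This proves Lemma 1 for $\ell=kw-1$.

#### 3) The exceptional case

Now $\ell=kw$, the centers are $c_j=h+(j-1)w$, and (3) holds. Use the first of the following rules that applies.

**Rule 1: some center is marked.** Apply Lemma 2.

**Rule 2: some $a\in\{c_1-1,\,c_k+1\}$ is marked or has $\rho_a\ge D^k$.** By reflection, assume $a=c_1-1=h-1$. Cover $[2,\ell]$ using Lemma 3, which gives loads $O(1/D)$.

If $a$ is marked, position $1$ is already covered. Otherwise attach the leaf $*$ to $a$ and make it an anchor. It lies at distance $h-1$ from position $1$, so the plan is valid. Since Rule 1 did not apply, Lemma 1(1) holds.

Adding $*$ to a nonempty set of path anchors multiplies the load by $U/\rho_a\le D$, so the load remains $O(1)$. The set $\{*\}$ is handled by (8), because $z_*$ is unmarked.

**Rule 3: $\rho_{c_j}\le D$ for some $j$, or $\rho_{c_k}\le D\rho_{c_i+1}$ for some $i<k$.** Let $S$ be the set of centers. Proper subsets are handled by (8). Under the first alternative,
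$$L_{c_j}(S)\lesssim\rho_{c_j}\frac{U^k}{N}\le1.$$
Under the second alternative, root at $c_k$. The parent of $c_i$ is then $c_i+1$, so
$$L_{c_k}(S)\lesssim\frac{\rho_{c_k}}{\rho_{c_i+1}}\cdot\frac{U^k}{N}\le1.$$

**Rule 4: all other walks.** Here
$$\rho_{c_j}>D\ \ (j\le k),\qquad \rho_{c_i+1}<\frac{\rho_{c_k}}{D}\ \ (i<k),\qquad \rho_{c_1-1},\ \rho_{c_k+1}<D^k.$$
Take the $k+1$ anchors
$$S=\{c_1-1,\ c_1+1,\ c_2+1,\ \dots,\ c_k+1\},$$
which cover $[1,\ell]$. Since $c_k$ is unmarked, the displayed inequalities give $\rho_i\lesssim U$ for every $i\in S$. So (8) handles all sets of size at most $k-1$. Three kinds of set remain.

If $|T|=k$ and $c_1-1\in T$, root at $c_1-1$. Every other member then has a center as its parent, so
$$L_{c_1-1}(T)\le\frac{U^k}{N}\cdot\frac{D^k}{D^{k-1}}=1.$$

If $T=S\setminus\{c_1-1\}$, then
$$L_{c_1+1}(T)=\frac{U^k}{N}\cdot\frac{\rho_{c_1+1}}{\rho_{c_2}\cdots\rho_{c_k}}\le1.$$

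If $T=S$, then
$$L_{c_1+1}(S)=\frac{U^{k+1}}{N}\cdot\frac{\rho_{c_1+1}}{\rho_{c_k}}\cdot\frac1{\rho_{c_1}\cdots\rho_{c_{k-1}}}\le D^k\cdot\frac1D\cdot\frac1{D^{k-1}}=1.$$

This completes the proof of Lemma 1. ∎

### B: Error Bound

We prove Theorem 1, assuming at first that node samples are exactly uniform.

**Step 1: the pool.** The nodes with $\rho_v<\lambda$ have total $\pi$-mass at most $\lambda$. A node with $pr_v<\lambda$ is marked with probability at most $\lambda$. A node with $pr_v>1/\lambda$ is unmarked with probability at most $e^{-1/\lambda}\le\lambda$.

The atypical nodes therefore have expected $\pi$-mass at most $2\lambda$. By Markov's inequality, their mass is at most $2\eta^2$ with probability at least $1-\eta$. In Steps 2–4 we condition on a pool with this property.

**Step 2: the first moment.** For a tree of positions, let $Q$ be the law of the stationary walk indexed by that tree. For every root $o$,
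$$Q(z)=\prod_i\psi_i(z),\qquad \psi_o(z)=\pi(z_o),\qquad \psi_i(z)=\frac1{r_{z_{i'}}}\quad(i\ne o), \tag{9}$$
on assignments $z$ that map tree edges to red edges. The product does not depend on $o$, so every one-position marginal of $Q$ is $\pi$.

Call a configuration **good** if its inner nodes are typical and, when there is an extra leaf, $z_*$ is typical and $u(x_a)\ge\eta r_{x_a}$. Good configurations satisfy $\mu(z)\le Q(z)/\eta$. The measure $\mu$ has total mass $1$, and there are three ways to fail to be good.

- Some inner node is atypical. This has mass at most $2\ell\eta^2$.
- There is a leaf and $u(x_a)<\eta r_{x_a}$. By Lemma 1(1), a specified path neighbor of $x_a$ is then unmarked. Given $x_a$, that neighbor is uniform among the red neighbors of $x_a$. So the mass is at most $\eta$ for each of the two values of $a$.
- There is a leaf, $u(x_a)\ge\eta r_{x_a}$, and $z_*$ is atypical. Here $\mu\le Q/\eta$, so the mass is at most $2\eta$ for each value of $a$.

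Let $Z\le|W|$ be the total weight of the good configurations in a trial. By (7), we always have $\mathbb E\xi_i(v)\le1/r_v$. For typical marked $v$, we have $(1-r_v/n)^t\le e^{-1/\lambda}\le\lambda$, and so $\mathbb E\xi_i(v)\ge(1-\lambda)/r_v$. The sequences used at different positions are independent of each other and of the sets $A_i,F_i$. Thus, for every $h$,
$$\mathbb EW(x)\le P(x),\qquad \mathbb EZ\ge1-\gamma,\qquad\text{where }\gamma=(3\ell+6)\eta. \tag{10}$$

**Step 3: the second moment.** For a set $T$ of positions and a root $o$, put $\phi_{T,o}(z)=\prod_{i\in T}\psi_i(z)$.

**Lemma 4.** *For every $y\in\mathcal V^T$ and $\delta>0$,*
$$Q\{z:\ z_T=y,\ \phi_{T,o}(z)\le\delta\}\le\delta.$$

*Proof.* The left side is at most $\delta\sum_{z:z_T=y}\prod_{i\notin T}\psi_i(z)$. Evaluate this sum from the leaves toward the root. A position in $T$ has at most one admissible value. At a position outside $T$, the factors $\psi_i$ sum to at most $1$. So the sum is at most $1$. ∎

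Fix a plan with anchor set $S$, and let $J=S\cup\{1,\dots,\ell\}$. For $T\subseteq J$, put $q_T=p^{|T\cap S|}d^{-|T\setminus S|}$. We claim that every good configuration $z$ with this plan satisfies
$$\min_o\phi_{T,o}(z)\lesssim q_T. \tag{11}$$

Use the root that Lemma 1 provides for $T\cap S$. Comparing (5) and (9) gives $\psi_i=2pf_i$, so the anchors in $T$ contribute $O(p^{|T\cap S|})$. Now take $i\in T\setminus S$. If $i$ is the root, then $\psi_i=\pi(z_i)\le n/M=1/d$. Otherwise the parent of $i$ is inner or is $*$, so its node is typical and $\psi_i\le1/(\lambda d)$. This proves (11).

By Lemma 4 and a union bound over the roots, for every $y$,
$$\mu\{z\text{ good with this plan}:\ z_T=y\}\lesssim q_T. \tag{12}$$

Suppose two configurations $z,\tilde z$ with this plan agree at exactly the positions $T$ within $J$. They are both caught with probability $q(z)q(\tilde z)/q_T$. When $h=1$, (7) and the Cauchy–Schwarz inequality show that the estimates $\xi_i$ increase the expected product of their weights by a factor of at most $2^\ell$. Hence the part $Z'$ of $Z$ that belongs to this plan satisfies
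$$\mathbb E\,Z'^2\le2^\ell\sum_z\mu(z)\sum_{T\subseteq J}\frac{\mu\{\tilde z:\ \tilde z_T=z_T\}}{q_T}\lesssim1,$$
where $z$ and $\tilde z$ range over good configurations with this plan, and the last step uses (12).

The number of plans is bounded. So $\mathbb EZ^2\le K$ for a constant $K=K(h,\ell,\eta)$, and we set $B=K/\gamma$.

**Step 4: rejection.** Let $\nu(x)$ be the probability that one trial selects $x$. By (10), $\nu(x)\le P(x)/B$. Since $\min\{Z,B\}\ge Z-Z^2/B$,
$$\sum_x\nu(x)=\frac{\mathbb E\min\{|W|,B\}}{B}\ge\frac{\mathbb EZ-K/B}{B}\ge\frac{1-2\gamma}{B}.$$
Conditioned on success, the output law is therefore at most $P/(1-2\gamma)$ pointwise. So it is within total variation distance $2\gamma$ of $P$. If $\gamma\le1/4$, all trials fail with probability at most $\gamma$. Including the pool, the total error is at most $\eta+3\gamma$, which is below $\epsilon/2$ for small $\eta$.

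**Step 5: cost.** The expected number of node samples is $O(N^\alpha)$. For $h=1$, only their red lists are read.

For $h=2$, each non-anchor inner node of a caught configuration lies in some $F_i$ and is a red neighbor of a sampled node. It suffices to read the lists of such nodes in addition. Their expected number is
$$\sum_vO(pr_v)\cdot O(1/d)=O(pn)=O(N^\alpha).$$

We abort if any of these counts exceeds a large constant multiple of $N^\alpha$. By Markov's inequality, this adds at most $\epsilon/4$ to the error. Replacing exact samples by Metropolis samples adds $O(n^{-2})$, which is at most $\epsilon/4$ for large $n$. For bounded $n$, the crawler visits every node. Part 2 of the theorem follows from validity.

For part 3, only $\ell=kw$ needs attention. Take $U=N^{1/k}$ and always use the centers as anchors. Since $\rho_v=O(1)$, the root contributes $O(U/N)$, so every load is $O(U^k/N)=O(1)$. Steps 1–5 then apply unchanged. ∎

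### C: Lower Bound

We prove Theorem 2. Each red layer will be the *blow-up* of a base graph: every base vertex becomes a fixed **class** of $\beta$ users, and every base edge becomes a complete bipartite graph. A stationary red walk then projects to a stationary walk on the base graph. The base graph will have $n/\beta=\Theta(N_0)$ vertices.

#### 1) The blue layer

We use the standard existence of bounded-degree expanders [18]. There are absolute constants $\Delta$ and $C$ such that, on any number of vertices, some graph of maximum degree at most $\Delta$ satisfies
$$\sum_v(f(v)-\bar f)^2\le C\sum_{\text{edges }uv}(f(u)-f(v))^2$$
for every real function $f$, where $\bar f$ is the mean of $f$.

Split each class into **blocks** of $\tau_0$ users, and place an expander on every block. Take another expander on $n/\tau_0$ vertices, and assign the blocks to its vertices by a uniformly random bijection. Realize each of its edges by one blue edge, called a **link**, whose ends are independent uniform users of the two blocks. The seed is the first user of the block assigned to the first vertex. All these choices are independent of the red layer.

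**Relaxation time.** Let $\mathcal E(f)$ be the sum of squared differences of $f$ along blue edges, and let $f_H$ be the mean of $f$ on a block $H$. Then
$$\sum_v(f(v)-\bar f)^2=\sum_H\sum_{v\in H}(f(v)-f_H)^2+\tau_0\sum_H(f_H-\bar f)^2.$$
The first term is $O(\mathcal E(f))$, by expansion within the blocks. For a link $uv$ between blocks $H$ and $H'$,
$$(f_H-f_{H'})^2\le3\big[(f_H-f(u))^2+(f(u)-f(v))^2+(f(v)-f_{H'})^2\big].$$
Summing over links and using expansion between blocks shows that the second term is $O(\tau_0\mathcal E(f))$. Blue degrees are at most $2\Delta$, so the Metropolis relaxation time is $O(\tau_0)$.

**Opened blocks.** A link is *found* when one of its ends is visited. A block is *opened* if it contains the seed or an end of a found link. Only users of opened blocks can be visited.

Given the history, each end of an unfound link is uniform among the unvisited users of its block. So a visit to a block with fewer than $\tau_0/2$ visited users finds at most $2\Delta/\tau_0$ links in expectation. During $m$ visits, at most $2m/\tau_0$ blocks reach $\tau_0/2$ visited users, and each has at most $\Delta$ links. The expected number of links found is therefore at most $4\Delta m/\tau_0$.

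With probability at least $0.95$, the crawler thus opens at most
$$s=1+\lceil80\Delta m/\tau_0\rceil$$
blocks. We analyze the *stopped* crawler, which halts just before it would exceed this number.

By deferring the random bijection, we may first draw a uniform ordering $\omega$ of the blocks, independent of the red layer, and let the $j$th opened block be $\omega(j)$. Call a class **hit** if it contains one of $\omega(1),\dots,\omega(s)$. A union bound over the choice of one block per class gives, for any $j$ distinct classes,
$$\Pr(\text{all $j$ classes are hit})\le\zeta^j,\qquad\text{where }\zeta=\frac{s\beta}{n}. \tag{13}$$
If $m\le c\tau_0N^\alpha$ and $N_0$ is large, then $\zeta=O(c/U)$.

The blocks met by $s$ independent uniform samples also form a prefix of a uniform ordering. So the remaining arguments cover uniform sampling as well.

#### 2) Short walks

Suppose $\ell\le w$, so that $\alpha=1/2$. We use the hidden clique of [7]. The base graph has $N_0$ vertices. A uniformly random set of $\kappa=\lceil\sqrt{N_0}\rceil+1$ of them forms a clique, and the rest are isolated. Then $\beta\le d=O(\beta)$.

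Run the stopped crawler with all red lists empty. The hit classes and the class of its first output node are independent of the clique. For small $c$, they all miss the clique with probability at least $1-(s+1)\kappa/N_0\ge0.9$. In that event, the run on the true network is identical and does not output a red walk. Hence, on some member of the family, the original crawler fails to output a red walk with probability at least $0.85$.

#### 3) The red layer for longer walks

Suppose $\ell>w$, so that $k=\lceil\ell/w\rceil$ and $\ell\ge2$. Put $D_0=\lceil N_0^{1/(k^2+k+1)}\rceil$ in the exceptional case, and $D_0=1$ otherwise.

A **gadget** has vertex sets $C_0,\dots,C_\ell$, arranged in a cycle. In the exceptional case, $C_0$ and the sets $C_{c_j}$ at the centers $c_j=h+(j-1)w$ are single vertices. No two of these are consecutive, because $h\ge2$. Every other set $C_i$ has $D_0$ vertices.

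To *join* two sets means to add a perfect matching if both have size $D_0$, and a star if their sizes are $1$ and $D_0$. Join each pair of cyclically consecutive sets.

For each $1\le i\le\ell$, add a set $Y_i$ of size $D_0$ and a set $Y_i'$ of size $|C_i|$. The gadget is specified by a string $\sigma\in\{0,1\}^\ell$. We join $Y_i$ to $C_i$ if $\sigma_i=1$, and to $Y_i'$ if $\sigma_i=0$. **Column** $i$ is $C_i\cup Y_i\cup Y_i'$, and column $0$ is $C_0$.

The construction has four properties.

- Every gadget has exactly $(2\ell+1)D_0$ edges.
- Its number of vertices does not depend on $\sigma$ and lies between $\ell D_0$ and $(3\ell+1)D_0$.
- The neighbor lists in column $i\ge1$ depend only on $\sigma_i$, and those in column $0$ are fixed.
- For $i\ge1$, each vertex of $C_i$ has degree $(2+\sigma_i)D_0/|C_i|$.

The base graph consists of $G=\lceil N_0/D_0\rceil$ disjoint gadgets. Thus $\beta\le d\le5\beta$ and $N=\Theta(N_0)$. In the **even ensemble**, the strings of the gadgets are independent and uniform among strings of even parity. The **odd ensemble** is defined in the same way with odd parity.

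#### 4) The ensembles have different return probabilities

Let $R(\sigma)$ be the probability that a stationary walk on a gadget returns to its start after $\ell+1$ steps. The statistic in Theorem 2(2) is the average of $R$ over the gadgets. Let $\chi(\sigma)=(-1)^{\sum_i\sigma_i}$. We claim that, for uniform $\sigma$,
$$\mathbb E[R\chi]\ge\delta_0,\qquad\text{where }\delta_0=\frac{12^{-\ell}}{4\ell+2}. \tag{14}$$

Write $R$ as a sum of terms (1) over closed vertex sequences, with a term equal to zero when one of its edges is absent. Each term depends only on the bits of the columns that contain $x_1,\dots,x_\ell$. It is therefore uncorrelated with $\chi$ unless these nodes occupy the columns $1,\dots,\ell$ once each.

In that case consecutive inner nodes lie in different columns, so they run through $C_1,\dots,C_\ell$ in order or in reverse. The node $x_0$ is adjacent to two different columns, so it also lies in one of the sets $C_i$. The term is then a positive constant times $\prod_i(2+\sigma_i)^{-1}$, and
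$$\mathbb E\Big[\chi\prod_{i=1}^\ell\frac1{2+\sigma_i}\Big]=\Big(\frac12\Big(\frac12-\frac13\Big)\Big)^{\ell}=12^{-\ell}>0.$$
The walks that start at the single vertex of $C_0$ and go once around the cycle in the forward direction have total probability $(4\ell+2)^{-1}\prod_i(2+\sigma_i)^{-1}$. This proves (14).

By (14), the means of $R$ in the two ensembles differ by at least $2\delta_0$. For large $G$, the statistic is within $\delta_0/4$ of its mean with probability at least $0.99$ in each ensemble. An estimator with error at most $\delta_0/2$ and success probability $2/3$ would therefore distinguish the ensembles with advantage greater than $0.3$.

#### 5) The crawler cannot distinguish the ensembles

A hit class in $C_j$ **exposes** the columns of its gadget within cyclic distance $h-1$ of $j$. A hit class in $Y_j\cup Y_j'$ exposes those within distance $\max\{0,h-2\}$. Every red list returned to the stopped crawler belongs to an exposed column.

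Condition on $\omega$, the choices of link ends within blocks, and the crawler's coins. The stopped transcript is then a function of the exposed bits. Any $\ell-1$ bits of a uniform string of fixed parity are independent and uniform. Hence the transcript has the same law in both ensembles unless some gadget has all of the columns $1,\dots,\ell$ exposed.

One hit class exposes at most $w$ columns, so full exposure of a gadget needs at least $k$ hit classes. In the non-exceptional case a gadget has $O(1)$ classes. By (13), the probability that some gadget is fully exposed is
$$O(G\zeta^k)=O(c^kN/U^k)=O(c^k).$$

In the exceptional case $\ell=kw$. If exactly $k$ hit classes expose a gadget fully, they must expose disjoint intervals of $w$ columns that tile $[1,\ell]$. Classes in $Y_j\cup Y_j'$ expose fewer than $w$ columns. So the hit classes must be exactly the $k$ single vertices at the centers. Otherwise at least $k+1$ of the $O(D_0)$ classes of the gadget are hit.

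Since $D_0=\Theta(D)$, (13) and (3) bound the probability that some gadget is fully exposed by
$$G\Big(\zeta^k+O\big((D_0\zeta)^{k+1}\big)\Big)\lesssim\frac ND\left(\frac{c^k}{U^k}+\frac{c^{k+1}D^{k+1}}{U^{k+1}}\right)=c^k+c^{k+1}.$$

In both cases this probability is at most $0.1$ for small $c$. Stopping changes the run with probability at most $0.05$ in each ensemble. The transcripts of the original crawler are therefore within total variation distance $0.2$ of each other. By part 4 of this appendix, estimation within $\delta_0/2$ is impossible.

Finally, suppose a crawler sampled $P$ within total variation distance $\delta_0/4$. Averaging $O(\delta_0^{-2})$ independent runs would estimate the statistic within $\delta_0/2$ with probability $2/3$. Taking $\epsilon_0=\delta_0/4$ and dividing $c$ by the number of runs proves both parts of Theorem 2. ∎
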